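\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}
\title{Power-law impact and fractional prices\\ in colored minority games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dynamics of a minority game whose events are drawn independently with widely spread frequencies, and whose agents trade with arbitrary frequencies. For zero initial scores and learning rates below the herding threshold, we prove that the game splits into independent linear markets, one per event. This holds while the number of distinct events seen stays below the mean trading volume by a polylogarithmic factor. Suppose that the event of rank $\mu$ has frequency proportional to $\mu^{-1/\beta}$, with $0<\beta<1$. On these time-scales the impact of an order executed at a constant rate grows as $t^\beta$ and then decays as $t^{\beta-1}$. The rescaled unperturbed price converges to an explicit Gaussian process, whose late increments are those of fractional Brownian motion with Hurst exponent $\beta/2$. If the mean volume is proportional to the number $N$ of agents, this regime lasts until time $N^{1/\beta}$, up to logarithms, and the price law fails on much longer times. The stationary predictability per agent and the permanent impact are then, on average, of order $N^{1-1/\beta}$ for every learning rate. We also discuss what this implies for empirical tests of efficiency.
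\end{abstract}

\section{Introduction}

The Minority Game (MG) \cite{CZ} describes how adaptive traders remove predictable patterns from a market. Its central feature is a transition between an efficient and an inefficient stationary state, controlled by the number of events per agent \cite{CMZ}.

Marsili and Piai \cite{MP} asked what happens when agents trade, and events occur, on widely different time-scales. One of their motivations was the long-range correlation seen in financial data. With the replica method, and building on Ref.~\cite{CM}, they found that the transition survives, and that the arbitrage left on a frequent event is inversely proportional to its frequency.

Their results concern the stationary state. When frequencies span many decades, however, the market spends many decades of time approaching that state. At any moment it has absorbed the common events and has not yet met the rare ones. Can this produce long-range memory? And how does such a market respond to a trader who keeps buying?

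For equally likely events the second question was studied by Barato, Mastromatteo, Bardoscia and Marsili \cite{BMBM}, in the grand-canonical MG. They found that the impact of a long order either grows linearly or saturates, and that it relaxes faster than a power law. They identified the lack of a concave power law in order size as a shortcoming of the model. Empirical descriptions use a response kernel that decays as a power of time \cite{BGPW}. Anomalous or slowly decaying impact has been obtained from latent order books \cite{MTB,BB}, from equilibrium with asymmetric information \cite{VMTB}, and from no-arbitrage conditions \cite{JR,Bonart}. We know of no derivation of such a power-law kernel from the learning dynamics of the MG.

We show that a Zipf law for the events is enough, with no change to the rules of the colored MG. Section~\ref{sec:agents} reduces the game, for arbitrary trading and event frequencies, to independent linear recursions. This requires zero initial scores, a learning rate below the herding threshold, and a number of distinct events somewhat below the mean volume. In that range the response and the fluctuations of the price are governed by one function: the mean number $K(t)$ of distinct events seen in $t$ steps.

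Section~\ref{sec:events} takes $K(t)\propto t^\beta$. In the same range, the impact of an order at a fixed rate is a concave power $\beta$ of its size, the response kernel decays as $t^{\beta-1}$, and the price has Hurst exponent $\beta/2$. For mean volume of order $N$ we show that the range of the price law is optimal up to logarithms, and we find the order of the inefficiency that remains in the stationary state.

Two ingredients are borrowed. The linear recursion for a single event, and its instability at large learning rate, appear in Refs.~\cite{M01,MC}. The statistics of distinct events are those of Karlin's urn scheme \cite{Karlin}, from which Durieu and Wang \cite{DW} built fractional Brownian motion by assigning signs to the draws. The main work here is to prove that the nonlinear, disordered game generates a process of this kind when its relaxation times are arbitrarily spread. The generating functional solution of the on-line MG \cite{CH} concerns equally likely events and does not cover this case.

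\section{The Minority Game}

There are $N\ge3$ agents and a finite or countable set of events $\mu=1,2,\dots$, with frequencies $\rho^1\ge\rho^2\ge\dots$ summing to one. Agent $i$ has a trading frequency $f_i\in[0,1]$ and two strategies $s=\pm1$. As in Ref.~\cite{MP}, the actions $a^\mu_{s,i}$ are independent and fixed in advance, with
\[
\Prob[a^\mu_{s,i}=1]=\Prob[a^\mu_{s,i}=-1]=f_i/2,\qquad \Prob[a^\mu_{s,i}=0]=1-f_i .
\]
We write $V=\frac12\sum_if_i$ for half the mean volume.

At times $t=1,2,\dots$ the events $\mu(t)$ are drawn independently from $\rho$. Given their scores, the agents choose their strategies independently, with $\Prob[s_i(t)=s]\propto e^{\Gamma U_{s,i}(t)}$. The scores start at zero and obey
\begin{equation}\label{eq:game}
U_{s,i}(t+1)=U_{s,i}(t)-a^{\mu(t)}_{s,i}A(t)/N,\qquad
A(t)=\sqrt V\,h(t)+\sum_ia^{\mu(t)}_{s_i(t),i}.
\end{equation}
Here $h(t)$ is a deterministic outside order flow with $|h(t)|\le h_0$. It may be as large as the natural fluctuations of the demand. The game of Ref.~\cite{MP} has $h=0$.

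As in Ref.~\cite{BMBM}, returns are linear in the demand. The return, the log-price and the price change accumulated on event $\mu$ are
\[
r(t)=\frac{A(t)}{\sqrt V},\qquad p(t)=\sum_{t'\le t}r(t'),\qquad
X^\mu(t)=\sum_{t'\le t}\delta_{\mu,\mu(t')}\,r(t').
\]
Thus $p=\sum_\mu X^\mu$. We interpolate $p$ linearly between integer times. Probabilities and expectations include the draw of the strategies.

The two key quantities are
\begin{equation}\label{eq:K}
\lambda=\frac{\Gamma V}{N},\qquad K(t)=\sum_\mu\big[1-(1-\rho^\mu)^t\big].
\end{equation}
The herding threshold is $\lambda=2$. If all agents always trade, this is $\Gamma=4$.

\section{Agents with arbitrary trading frequencies}\label{sec:agents}

Let $m_i(t)$ be the mean of $s_i(t)$ given the scores. We realize the choices as $s_i(t)=\sign(u_i(t)+m_i(t))$, where the $u_i(t)$ are independent and uniform on $[-1,1]$. Coin-tossing agents would play $s_i^0(t)=\sign\,u_i(t)$ and produce the return
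\[
z(t)=V^{-1/2}\sum_ia^{\mu(t)}_{s^0_i(t),i}.
\]
Define a \emph{linear market} by $Y(0)=0$ and
\begin{equation}\label{eq:Y}
Y^\mu(t)=\begin{cases}(1-\lambda)Y^\mu(t-1)+h(t)+z(t),&\mu=\mu(t),\\ Y^\mu(t-1),&\text{otherwise.}\end{cases}
\end{equation}
Its price is $p_0=\sum_\mu Y^\mu$. Given the sequence of events, the processes $Y^\mu$ are independent.

\begin{theorem}\label{th:reduction}
Let $0<\lambda<2$. There are constants $c,C>0$, depending only on $\lambda$ and $h_0$, with the following property. For any frequencies $f_i$ and $\rho^\mu$ and any $T\ge1$, put
\begin{equation}\label{eq:eps}
K=K(T),\qquad \eps=\big[\log(NT)\big]^7\sqrt{K/V}.
\end{equation}
If $\eps\le c$, then with probability at least $1-C/N$, for all $t\le T$,
\begin{enumerate}
\item[(a)] $\sum_\mu\big(X^\mu(t)-Y^\mu(t)\big)^2\le C\eps K$;
\item[(b)] $|p(t)-p_0(t)|\le C\sqrt{\eps}\,K$;
\item[(c)] $|p(t)-p_0(t)|\le C\sqrt{\eps K}$ if $h=0$.
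\end{enumerate}
\end{theorem}

All proofs are in the appendix. We shall see that the response to an order is of size $K$ and the fluctuations of the price are of size $\sqrt K$. Both are therefore determined by Eq.~\eqref{eq:Y} when $\eps\to0$.

The two kinds of color play different roles. The trading frequencies enter the bounds, and all the limit laws below, only through $V$ and $\lambda$. The event frequencies set the whole spectrum of relaxation times, since event $\mu$ is learned in a time of order $1/\rho^\mu$.

Events interact because they all act on the same scores. Bounding the interaction separately for each event would require $K\ll\sqrt V$. To come within logarithms of $V$, we bound its sum of squares over all events. We then use the fact that the next event is drawn independently of where that interaction is concentrated.

\section{Scale-free frequency of events}\label{sec:events}

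Consider a fixed Zipf law
\begin{equation}\label{eq:zipf}
\rho^\mu\sim\rho_0\,\mu^{-1/\beta}\quad(\mu\to\infty),\qquad 0<\beta<1.
\end{equation}
Comparing the sum in Eq.~\eqref{eq:K} with an integral gives $K(t)\sim K_0t^\beta$ with $K_0>0$ \cite{Karlin}. By the \emph{learning regime} we mean any limit $N,T\to\infty$ in which $\lambda\in(0,2)$ is fixed and $\eps\to0$. When $V$ is of order $N$, it contains all times
\[
1\ll T\ll\big(N/\log^{14}N\big)^{1/\beta}.
\]

\begin{theorem}[Impact]\label{th:impact}
Assume \eqref{eq:zipf}, and let $h(t)=\varphi(t/T)$, with $\varphi$ bounded and piecewise continuous on $[0,1]$. In the learning regime, for each $x\in[0,1]$,
\begin{equation}\label{eq:impact}
\frac{p(xT)}{K(T)}\longrightarrow\beta\lambda^{\beta-1}\int_0^x(x-x')^{\beta-1}\varphi(x')\,dx'
\end{equation}
in probability.
\end{theorem}

The market thus performs a fractional integration of order $\beta$ on the order flow. For an order executed at rate $h$ until rescaled time $x_1$, the limit is
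\[
h\lambda^{\beta-1}\big[x^\beta-(x-x_1)_+^\beta\big].
\]
The same curve, shifted in time, applies to an order that starts later. The mechanism is that the agents learn to absorb the order on each event after a few occurrences. Each distinct event then moves the price by a bounded amount.

On this curve the mean impact during execution is a fraction $1/(1+\beta)$ of the peak. Ref.~\cite{BMBM} found $1/2$ for long orders in the predictable phase, and quotes empirical values between $0.6$ and $0.7$. These correspond to $\beta$ between $0.43$ and $0.67$.

\begin{theorem}[Price]\label{th:price}
Assume \eqref{eq:zipf} and $h=0$. In the learning regime, $p(xT)/\sqrt{K(T)}$ converges in law in $C[0,1]$ to the centered Gaussian process $Z$ whose covariance, for $0\le x\le x'$, is
\begin{equation}\label{eq:cov}
\lambda^{\beta-2}\Big[x^\beta+x'^\beta-\frac{\lambda}{2-\lambda}(x'-x)^\beta-\frac{2(1-\lambda)}{2-\lambda}\big(x'+(1-\lambda)x\big)^\beta\Big].
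\end{equation}
This formula defines $Z$ on $[0,\infty)$. For $\lambda=1$ it is a fractional Brownian motion with Hurst exponent $\beta/2$. For every $\lambda\in(0,2)$, the finite-dimensional laws of $Z(x_0+x)-Z(x_0)$ converge, as $x_0\to\infty$, to those of the fractional Brownian motion of variance $2\lambda^{\beta-1}x^\beta/(2-\lambda)$.
\end{theorem}

Learning cannot go on forever, because $N$ agents can absorb only about $N$ events. This suggests the horizon $T_N=N^{1/\beta}$. To describe what lies beyond it, let $\avg{r|\mu}$ be the long-time average of the return on event $\mu$. Let
\[
H=\sum_\mu\rho^\mu\avg{r|\mu}^2,
\]
which is the predictability of Ref.~\cite{MP} divided by $V$.

\begin{theorem}[Beyond the horizon]\label{th:horizon}
Assume \eqref{eq:zipf} and $V\ge v_0N$ with $v_0>0$. Let $\Gamma\in(0,\infty)$ be arbitrary and $N$ be large. The following hold with positive constants that do not depend on $N$, $T$ or $\Gamma$.
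\begin{enumerate}
\item[(a)] If $h=0$ and $T\ge CT_N$, then $|p(T)|\ge c\sqrt N\,T/T_N$ with probability at least $c$.
\item[(b)] If $h=0$, the averages $\avg{r|\mu}$ exist almost surely, and
\[
cN^{1-1/\beta}\le\E H\le CN^{1-1/\beta}.
\]
\item[(c)] For a fixed constant flow $h>0$, the permanent impact per unit traded, $\Delta=\lim_{T\to\infty}p(T)/(hT)$, exists almost surely, and
\[
cN^{1-1/\beta}\le\sum_{\mu>N}\rho^\mu\le\E\Delta\le C_hN^{1-1/\beta}.
\]
\end{enumerate}
\end{theorem}

Since $\sqrt{K(T)}$ is of order $\sqrt N(T/T_N)^{\beta/2}$, part (a) shows that the conclusion of Theorem~\ref{th:price} is false when $T\gg T_N$. The concave impact $T^\beta$ and the long-run linear impact $TN^{1-1/\beta}$ also cross at $T_N$. By part (b), no critical number of agents makes this market efficient. Adding agents lowers the inefficiency as a power of $N$ and lengthens the scale-free regime.

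\subsection{Signatures in real markets}

Ref.~\cite{MP} raises two obstacles to an empirical test: the events are hard to identify, and data sets are finite. The next relations involve only the return series, so they do not require identifying the events. Put
\[
\kappa=\lambda(2-\lambda),\qquad G(s)=\sum_\mu\rho^\mu(1-\lambda\rho^\mu)^s.
\]
The kernel $G(s)$ is the mean response of the linear market at lag $s$ to a unit order.

\begin{proposition}\label{pr:corr}
Fix any $\rho$ and $\lambda\in(0,2)$, and let $h=0$. As $N\to\infty$ with $V/\log^{14}N\to\infty$, the returns converge in finite-dimensional law. In the limit process, as $t\to\infty$, the variance of $r(t)$ tends to $\sigma^2=2/(2-\lambda)$, and for $s\ge1$
\begin{align*}
\mathrm{Corr}\big(r(t),r(t+s)\big)&\to-\frac\lambda2\sum_\mu(\rho^\mu)^2(1-\lambda\rho^\mu)^{s-1},\\
\mathrm{Corr}\big(r(t)^2,r(t+s)^2\big)&\to\frac{\lambda^2}4\sum_\mu(\rho^\mu)^2(1-\kappa\rho^\mu)^{s-1},\\
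\mathrm{Var}\big(p(t+s)-p(t)\big)&\to\sigma^2\sum_{0\le s'<s}G(s').
\end{align*}
\end{proposition}

The last line ties price fluctuations to impact with no free parameter. Under \eqref{eq:zipf} both correlations decay as $s^{\beta-2}$, so volatility clusters with a power law. However, the volatility correlation sums to $\lambda/(8-4\lambda)$ for every $\rho$. In this limit, broad frequencies alone cannot give the non-summable volatility memory of real markets.

Finite samples affect the test of Ref.~\cite{MP} as follows. The measured mean return on an event seen $T^\mu$ times is $X^\mu(T)/T^\mu$. When $h=0$ and $\eps\to0$, Theorem~\ref{th:reduction}(a) lets us replace $X^\mu$ by $Y^\mu$ for all but $o(K)$ events. By Eq.~\eqref{eq:condcov} below, the variance of $Y^\mu$ tends to $2/(\lambda\kappa)$ as $T^\mu$ grows. The measured excess return is therefore of order $1/T^\mu$, \emph{inversely proportional to the frequency}. This holds even with finitely many events and $N\to\infty$, deep in the efficient phase. An inverse-frequency trend in data can thus come from learning alone, without any stationary arbitrage.

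The results have clear limits. The impact is concave in size at fixed rate but linear in the rate, so it is not the full empirical square-root law. The unperturbed price is subdiffusive. We have not treated events generated by the price history, the crossover at $T\approx T_N$, or the learning regime for $\lambda\ge2$.

\appendix
\section*{Appendix}

\section{Notation and standard bounds}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put
\[
w^\mu=\sum_i\frac{a^\mu_{+,i}+a^\mu_{-,i}}{2\sqrt V},\qquad b_i^\mu=\frac{a^\mu_{+,i}-a^\mu_{-,i}}{2\sqrt V}.
\]
The $b_i^\mu$ are independent, symmetric and bounded by $V^{-1/2}$, and $\sum_i\E(b_i^\mu)^2=\E(w^\mu)^2=1$. Let $B=(b_i^\mu)$, with agents as rows and with columns $b^\mu$. We write $B_S$ for its restriction to a set $S$ of events, and $B_{I,S}$ for the further restriction to a set $I$ of agents. Eq.~\eqref{eq:game} becomes
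\begin{equation}\label{eq:dyn}
r(t)=h(t)+w^{\mu(t)}+b^{\mu(t)}\!\cdot s(t),\qquad m_i(t)=\tanh y_i(t),\qquad y(t)=-\lambda BX(t-1).
\end{equation}
Also $z(t)=w^{\mu(t)}+\eta(t)$, where $\eta(t)=b^{\mu(t)}\!\cdot s^0(t)$.

\emph{Sign symmetry.} Let $g^\mu$ be fair signs, independent of each other and of everything else. Replacing $a^\mu_{s,i}$ by $g^\mu a^\mu_{s,i}$ preserves the law of the strategies. If $h=0$, induction on $t$ shows that it leaves $y$ unchanged and multiplies $X^\mu$ and $Y^\mu$ by $g^\mu$. Hence, jointly in $\mu$ and $t$,
\begin{equation}\label{eq:gauge}
(X^\mu,Y^\mu)\overset{\rm law}{=}(g^\mu X^\mu,g^\mu Y^\mu)\qquad(h=0).
\end{equation}

\emph{Counting events.} Let $S_n=\{\mu(1),\dots,\mu(n)\}$. Then
\begin{equation}\label{eq:count}
|S_n|\le\#\{\mu:\rho^\mu>1/n\}+\#\{t\le n:\rho^{\mu(t)}\le1/n\}.
\end{equation}
Since $1-(1-\rho)^n\ge\frac12\min(1,n\rho)$, the first term is at most $2K(n)$, and the second is binomial with mean at most $2K(n)$. As $K(n)\ge1$, we get $\E|S_n|^l\le C_lK(n)^l$ for every $l$.

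For $0<\lambda<2$, put $\theta=1-\lambda$ and $q=\max(|\theta|,1/2)<1$. Let $j(t,n)$ be the number of occurrences of $\mu(t)$ during $(t,n]$. Summing event by event gives
\begin{equation}\label{eq:geom}
\sum_{t\le n}q^{j(t,n)}\le\frac{|S_n|}{1-q}.
\end{equation}

\emph{Matrix bounds.} We use two results from Ref.~\cite{Vershynin} (Theorems 4.4.5 and 5.4.1).
\begin{itemize}
\item[(M1)] An $n\times n'$ matrix with independent centered entries bounded by $1$ has norm at most $C(\sqrt n+\sqrt{n'}+x)$, with probability at least $1-2e^{-x^2}$.
\item[(M2)] Let $W_i$ be independent centered symmetric $d\times d$ matrices with $\|W_i\|\le a$ and $\|\sum_i\E W_i^2\|\le v$. Then $\Prob[\|\sum_iW_i\|\ge x]\le2d\exp[-x^2/(2v+2ax/3)]$.
\end{itemize}

\section{Proof of Theorem \ref{th:reduction}}

Put
\[
L=\log(NT),\qquad k=C_1KL,\qquad R=C_2kL,\qquad\delta=\sqrt{RL/V}\le C\eps L^{-11/2}.
\]
The constants $C_1$, $C_2$, and $C_3$ below, are chosen large in this order, and $c$ is chosen small last. In particular $\delta\le1$. Call a statement \emph{typical} if it fails with probability at most $C(NT)^{-3}$. We use $O(T^2)$ typical statements, so they all hold with probability at least $1-C/N$.

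\medskip\noindent\emph{Step 1: the strategies.}
Call a set $S$ of events \emph{regular} if $|S|\le k$ and
\[
\|B_S^{\top}B_S-1\|\le\delta,\qquad\|B_{I,S}\|^2\le C\,\frac{k+|I|L}{V}\quad\text{for all }I.
\]
Subsets of regular sets are regular.

Typically $S_T$ is regular. The size bound follows from \eqref{eq:count} and Chernoff's inequality. For the other two bounds, condition on $S_T$, which is independent of $B$ and has at most $T$ elements. Apply (M2) to the centered outer products of the rows of $B_{S_T}$, with $a=v=k/V$. This gives the first bound. For the second, apply (M1) with $x^2=C|I|L$ and sum over the at most $N^{|I|}$ sets of each size.

By Bernstein's inequality, typically $|z(t)|\le C\sqrt L$. Eq.~\eqref{eq:Y} then gives $|Y^\mu(t)|\le C\sqrt L$. For $C_2$ large it follows that
\begin{equation}\label{eq:Ybound}
|Y(t)|^2\le R/4\qquad(t\le T).
\end{equation}

\medskip\noindent\emph{Step 2: the interaction between events.}
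For a finitely supported vector $X$, put $y=-\lambda BX$ and
\[
e^\mu(X)=\lambda X^\mu+\sum_ib_i^\mu\tanh y_i.
\]
We claim that if $X$ is supported on a regular set $S$ and $|X|^2\le R$, then
\begin{equation}\label{eq:static}
|y|^2\le8R,\qquad\sum_{\mu\in S}e^\mu(X)^2\le C\delta R.
\end{equation}
The first bound holds because $\|B_S\|^2\le2$. For the second, write on $S$
\[
e=\lambda(1-B_S^\top B_S)X+B_S^\top(\tanh y-y).
\]
The first term has squared norm at most $4\delta^2R$. To bound the second, let $I=\{i:y_i^2>\delta\}$, so that $|I|\le8R/\delta$. Since $|\tanh y_i-y_i|\le\min(|y_i|,|y_i|^3)$,
\[
|\tanh y-y|^2\le\delta^2|y|^2+4\|B_{I,S}\|^2R\le C\Big(\delta^2+\frac kV+\frac{RL}{\delta V}\Big)R\le C\delta R.
\]
This proves \eqref{eq:static}.

\medskip\noindent\emph{Step 3: accumulation of errors.}
Let $D=X-Y$. By Eqs.~\eqref{eq:Y} and \eqref{eq:dyn}, for $\mu=\mu(t)$,
\[
D^\mu(t)=\theta D^\mu(t-1)+e(t)+\zeta(t),
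\]
where
\[
e(t)=e^{\mu(t)}(X(t-1)),\qquad\zeta(t)=b^{\mu(t)}\!\cdot\big(s(t)-m(t)-s^0(t)\big).
\]
Solving this recursion and applying the Cauchy--Schwarz inequality on each event gives
\begin{equation}\label{eq:D}
|D(n)|^2\le\frac2{1-q}\sum_{t\le n}q^{j(t,n)}\big[e(t)^2+\zeta(t)^2\big].
\end{equation}

Let $\mathcal F_t$ be generated by the events and the variables $u_i$ up to time $t$, together with the strategies on $S_t$. Let $t_*$ be the first $t$ at which $S_t$ is not regular or $|X(t)|^2>R$. The event $\{t\le t_*\}$ belongs to $\mathcal F_{t-1}$, and on it \eqref{eq:static} applies to $X(t-1)$. We split \eqref{eq:D}, for $n\le\min(t_*,T)$, into four contributions.

(i) \emph{Decision noise.} Condition on $\mathcal F_{t-1}$, on $\mu(t)$ and on the strategies at $\mu(t)$. Suppose that $t\le t_*$ and that $S_t$ is regular. The terms of $\zeta(t)$ are independent, centered and bounded by $2V^{-1/2}$. Since $s_i\ne s_i^0$ with probability $|m_i|/2$, their total variance is at most
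\[
2\sum_i\big(b_i^{\mu(t)}\big)^2|y_i|\le2V^{-1/2}\,|b^{\mu(t)}|\,|y|\le C\delta.
\]
By Bernstein's inequality, typically $\zeta(t)^2\le C(L\delta+L^2/V)\le CL\delta$. By \eqref{eq:geom}, these terms contribute at most $CkL\delta\le C\delta R$.

(ii) \emph{New events.} If $\mu(t)\notin S_{t-1}$, then $e(t)=b^{\mu(t)}\!\cdot m(t)$, and the column $b^{\mu(t)}$ has its original law given $\mathcal F_{t-1}$. By Hoeffding's inequality, typically $e(t)^2\le CL|y|^2/V\le C\delta^2$. These terms contribute at most $Ck\delta^2$.

(iii) \emph{Old events that are not expected to recur often before time $n$.} Fix $n\le T$. For $t\le n$ put
\[
x_t=e(t)^2\,\mathbf 1\big\{t\le t_*,\ \mu(t)\in S_{t-1},\ (n-t)\rho^{\mu(t)}\le C_3L\big\}.
\]
By \eqref{eq:static}, $x_t\le M:=C\delta R$. The event $\mu(t)$ is independent of $\mathcal F_{t-1}$, and only frequencies at most $\min(1,C_3L/(n-t))$ enter $x_t$. So \eqref{eq:static} also gives
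\[
\E[x_t|\mathcal F_{t-1}]\le M\min\Big(1,\frac{C_3L}{n-t}\Big),\qquad\sum_{t\le n}\E[x_t|\mathcal F_{t-1}]\le CL^2M.
\]
Because $\exp(x)\le1+2x$ on $[0,1]$, successive conditioning yields
\[
\E\exp\Big[\frac1M\sum_{t\le n}\big(x_t-2\E[x_t|\mathcal F_{t-1}]\big)\Big]\le1.
\]
Hence typically $\sum_tx_t\le CL^2\delta R$.

(iv) \emph{The other old events.} If $(n-t)\rho^{\mu(t)}>C_3L$, then, given $\mu(t)$, the count $j(t,n)$ is binomial with mean above $C_3L$. For $C_3$ large, typically $j(t,n)\ge C_3L/2$, and then $q^{j(t,n)}\le1/T$. Each $e(t)^2$ is at most $C\delta R$, so these terms contribute at most $C\delta R$.

\medskip\noindent\emph{Step 4: conclusion.}
On the intersection of the typical events, for all $n\le\min(t_*,T)$,
\begin{equation}\label{eq:final}
|D(n)|^2\le CL^2\delta R\le C\eps KL^{-3/2}.
\end{equation}
Since $L^2\delta\le C\eps$, the middle expression is at most $R/4$ when $c$ is small. With \eqref{eq:Ybound} this gives $|X(n)|^2\le R$. The set $S_n$ is regular too, so $t_*>T$. This proves (a).

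Part (b) follows from $|p-p_0|^2\le k|D|^2$ and \eqref{eq:final}. For (c), by \eqref{eq:gauge} the process $p-p_0$ has the law of $\sum_\mu g^\mu D^\mu$. By Hoeffding's inequality for the signs, its square at time $t$ is typically at most $CL|D(t)|^2\le C\eps K$. \qed

\section{The linear market}

Put $\tilde K(u)=\sum_\mu(1-e^{-\rho^\mu u})$. For numbers $c_t\in[0,2]$ with sum $u$,
\begin{equation}\label{eq:poisson}
\sum_\mu\Big[1-\prod_t(1-c_t\rho^\mu)\Big]=\tilde K(u)+O(1).
\end{equation}
Indeed, for $\rho\le1/4$ the product differs from $e^{-\rho u}$ by at most $C\rho^2ue^{-\rho u}\le C\rho$, and at most three events have $\rho>1/4$. In particular $K=\tilde K+O(1)$. Under \eqref{eq:zipf} it follows that $\tilde K(xT)/K(T)\to x^\beta$.

Given the events, the variables $w^\mu$ and $\eta(t)$ are centered and uncorrelated, with unit variance. Each of their moments is bounded uniformly for $V\ge1$. By Minkowski's inequality, the moments of $Y^\mu(t)$ are bounded in the same way.

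Suppose that $\mu$ has occurred $n$ times by time $t$, and $n'$ times by time $t'\ge t$. Solving \eqref{eq:Y} shows that the conditional covariance of $Y^\mu(t)$ and $Y^\mu(t')$ is
\begin{align}
&\frac{(1-\theta^n)(1-\theta^{n'})}{\lambda^2}+\frac{\theta^{n'-n}(1-\theta^{2n})}{\kappa}\nonumber\\
&\quad=\frac{(1-\theta^n)+(1-\theta^{n'})}{\lambda^2}-\frac{1-\theta^{n'-n}}{\kappa}-\Big(\frac1{\lambda^2}-\frac1\kappa\Big)(1-\theta^{n+n'}).\label{eq:condcov}
\end{align}

We use the Efron--Stein inequality in the following form. If $F$ is a function of the sequence of events, and $F_t$ does not depend on $\mu(t)$, then $\mathrm{Var}\,F\le\sum_t\E(F-F_t)^2$.

\begin{proof}[Proof of Theorem \ref{th:impact}]
Given the events, $p_0(n)$ has variance at most $C|S_n|$ and mean
\[
F=\sum_{t\le n}h(t)\,\theta^{j(t,n)}.
\]
The binomial generating function gives $\E F=\sum_{t\le n}G(n-t)h(t)$.

Let $F_t$ be computed with step $t$ deleted. This changes the conditional mean of $Y^{\mu(t)}(t)$ by at most $2h_0/(1-q)$, and each later occurrence multiplies the change by $\theta$. Hence $|F-F_t|\le Cq^{j(t,n)}$, and \eqref{eq:geom} gives $\mathrm{Var}\,F\le CK$. With Theorem~\ref{th:reduction}(b), for $n\le T$,
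\[
p(n)=\sum_{t\le n}G(n-t)h(t)+o(K)\quad\text{in probability.}
\]

By \eqref{eq:poisson}, $\sum_{s<n}G(s)=\lambda^{-1}\tilde K(\lambda n)+O(1)$. All terms of $G$ are nonnegative, except possibly that of one event with $\rho^\mu>1/2$, and that term is absolutely summable in $s$. So the measure with mass $G(s)/K(T)$ at $s/T$ converges weakly on $[0,1]$ to the measure with distribution function $\lambda^{\beta-1}x^\beta$. This limit has no atoms, and \eqref{eq:impact} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:price}]
By Theorem~\ref{th:reduction}(c) it suffices to treat $p_0$. Its conditional covariance is the sum of \eqref{eq:condcov} over $\mu$. This is a combination of four sums
\[
F=\sum_\mu(1-\theta^{\nu_\mu}),\qquad\nu_\mu=\sum_{s\le T}\ell_s\,\delta_{\mu,\mu(s)},
\]
with deterministic weights $\ell_s\in\{0,1,2\}$. Deleting a step of nonzero weight changes $F$ by at most $2q^j$, where $j$ counts the later occurrences of that event with nonzero weight. As before, $\mathrm{Var}\,F\le CK$.

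By \eqref{eq:poisson}, $\E F=\tilde K\big(\sum_s(1-\theta^{\ell_s})\big)+O(1)$. For the four sums, the arguments of $\tilde K$ are
\[
\lambda t,\qquad\lambda t',\qquad\lambda(t'-t),\qquad\kappa t+\lambda(t'-t)=\lambda\big(t'+(1-\lambda)t\big).
\]
Thus the conditional covariance, divided by $K(T)$, converges in probability to \eqref{eq:cov}.

Given the events, $p_0$ is a sum of $|S_T|$ independent centered processes with bounded fourth moments, and $|S_T|/K^2\to0$ in probability. Lyapunov's central limit theorem, applied conditionally, gives the finite-dimensional convergence.

For integers $t<t'$, only events that occur in $(t,t']$ contribute to $p_0(t')-p_0(t)$. The Marcinkiewicz--Zygmund inequality and \eqref{eq:count} give
\[
\E|p_0(t')-p_0(t)|^{2l}\le C_l\,\E|S_{t'-t}|^l\le C_l(t'-t)^{\beta l}.
\]
Taking $\beta l>1$ proves tightness by Kolmogorov's criterion.

The covariance \eqref{eq:cov} is homogeneous, so it extends to $[0,\infty)$. For $\lambda=1$ it equals $x^\beta+x'^\beta-(x'-x)^\beta$. In general, the mean value theorem applied to its last term gives
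\[
\mathrm{Var}\big(Z(x_0+x)-Z(x_0)\big)=\frac{2\lambda^{\beta-1}}{2-\lambda}\,x^\beta+O(x_0^{\beta-1})
\]
for fixed $x$. Since $Z$ is Gaussian, this proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:corr}]
For fixed $T$ we have $\eps\to0$, so we may replace $p$ by $p_0$. Given the events, the $w^\mu$ and $\eta(t)$ form a sum over agents of independent vectors with entries bounded by $V^{-1/2}$. They therefore converge jointly to independent standard Gaussians.

In the limit, the sequences $Y^\mu-w^\mu/\lambda$, indexed by occurrences, are independent Gaussian autoregressions with coefficient $\theta$. As $t\to\infty$ each approaches its stationary law, of variance $1/\kappa$. The stationary increments have variance $2\lambda/\kappa=\sigma^2$. Two increments $j\ge1$ occurrences apart have correlation $-\frac\lambda2\theta^{j-1}$. Being Gaussian, their squares have correlation $\frac{\lambda^2}4\theta^{2(j-1)}$.

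The probability that $\mu(t)=\mu(t+s)=\mu$ is $(\rho^\mu)^2$, and in that case $j-1$ is binomial with parameters $s-1$ and $\rho^\mu$. Averaging gives the first two formulas. An event that occurs $j$ times in $(t,t+s]$ contributes $2(1-\theta^j)/\kappa$ to the variance of the price change. Averaging and summing over events gives the third.
\end{proof}

\section{Proof of Theorem \ref{th:horizon}}

Constants now depend on $\rho$ and $v_0$. By (M1), $\E\|B_S\|^2\le C(1+|S|/N)$ for every fixed set $S$.

\medskip\noindent\emph{Proof of (a).}
Let $P=\lceil2N/v_0\rceil$ and $S=\{P+1,\dots,2P\}$. On $S$ the frequencies are of order $1/T_N$. Let $\Pi$ be the orthogonal projection onto the complement of the range of $B_S^\top$, so that $\mathrm{Tr}(1-\Pi)\le N$.

Given $B$, the $w^\mu$ are independent. They are centered, by the symmetry $(a_+,a_-)\mapsto(-a_-,-a_+)$ of each pair of actions. Their conditional variances are at most $N/V\le1/v_0$ and have mean $1$. Hence
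\begin{equation}\label{eq:dist}
\E|\Pi w_S|^2\ge P-N/v_0\ge N.
\end{equation}
Also $\E|w_S|^4\le CN^2$. By the Paley--Zygmund inequality, $|\Pi w_S|^2\ge N/2$ with probability at least some $c_0>0$.

Let $\bar s$ be the average of $s(t)$ over $t\le T$. Then
\[
X^\mu(T)=T\rho^\mu(w^\mu+b^\mu\!\cdot\bar s)+M^\mu,\qquad M^\mu=\sum_{t\le T}(\delta_{\mu,\mu(t)}-\rho^\mu)\big(w^\mu+b^\mu\!\cdot s(t)\big).
\]
Given the strategies, $M^\mu$ is a sum of martingale differences. Therefore
\[
\E|M_S|^2\le C\frac T{T_N}\,\E\big(|w_S|^2+N\|B_S\|^2\big)\le CN\frac T{T_N}.
\]
Moreover $|X(T)|\ge c(T/T_N)|\Pi w_S|-|M_S|$. For $T/T_N$ large, Markov's inequality then gives $|X(T)|\ge c\sqrt N\,T/T_N$ with probability at least $c_0/2$.

By \eqref{eq:gauge}, $p(T)$ has the law of $\sum_\mu g^\mu X^\mu(T)$. Given $X$, the Paley--Zygmund inequality shows that this sum has modulus at least $|X(T)|/2$ with probability at least $3/16$. This proves (a).

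\medskip\noindent\emph{The stationary state.}
Let $h\ge0$ be constant. Write $\avg{\cdot,\cdot}_\rho$ and $|\cdot|_\rho$ for the scalar product and norm with weights $\rho^\mu$. For $m\in[-1,1]^N$ put
\[
\mathcal A^\mu(m)=h+w^\mu+b^\mu\!\cdot m,\qquad\mathcal H(m)=|\mathcal A(m)|_\rho^2.
\]
Let $m_*$ minimize $\mathcal H$, and set $\mathcal A_h=\mathcal A(m_*)$ and $H_h=\mathcal H(m_*)$. That time averages minimize $\mathcal H$ is the basis of Ref.~\cite{CMZ}. We verify it here by the usual argument for the Frank--Wolfe method \cite{FW}.

Fix $N$ and the strategies, and let $\bar m_t$ be the average of $m(1),\dots,m(t)$. The strong law for bounded martingale differences gives, almost surely,
\[
y(t+1)/t=-\tfrac\lambda2\nabla\mathcal H(\bar m_t)+o(1).
\]
Since $y_i\tanh y_i\ge|y_i|-1$, it follows that $\nabla\mathcal H(\bar m_t)\cdot(m(t+1)-m_*)\le o(1)$. Put $E_t=\mathcal H(\bar m_t)-H_h$. Convexity gives $\nabla\mathcal H(\bar m_t)\cdot(m_*-\bar m_t)\le-E_t$. Expanding $\mathcal H(\bar m_{t+1})$ around $\bar m_t$, we obtain
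\[
(t+1)E_{t+1}\le tE_t+o(1).
\]
So $E_t\to0$. Optimality of $m_*$ gives $|\mathcal A(\bar m_t)-\mathcal A_h|_\rho^2\le E_t$. By the strong law again,
\[
\avg{r|\mu}=\mathcal A_h^\mu,\qquad p(T)/T\to\avg{\mathcal A_h,1}_\rho.
\]

\medskip\noindent\emph{Proof of (b).}
The lower bound follows from $H_0\ge\rho^{2P}|\Pi w_S|^2$ and \eqref{eq:dist}. We prove the upper bound for every fixed $h\ge0$:
\begin{equation}\label{eq:Hup}
\E H_h\le C_hN^{1-1/\beta}.
\end{equation}

Let $S'=\{1,\dots,n\}$, where $n=\lfloor\gamma N\rfloor$ and $\gamma>0$ is small. At least $v_0N$ agents have $f_i\ge v_0$. For such an agent and a unit vector $v\in\mathbb R^{S'}$, the variable $\sqrt V(B_{S'}v)_i$ has variance at least $v_0/2$ and fourth moment at most $3$. The Paley--Zygmund and Hoeffding inequalities give
\[
\sum_i|(B_{S'}v)_i|\ge2c_1\sqrt N
\]
with probability at least $1-e^{-cN}$, where $c$ and $c_1$ do not depend on $\gamma$.

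By (M1), $\|B_{S'}\|\le C$ outside an event of exponentially small probability. The unit sphere has a net of mesh $c_1/C$ with $e^{O(n)}$ points. For small $\gamma$, a union bound therefore shows that, outside such an event, $\sum_i|(B_{S'}v)_i|\ge c_1\sqrt N$ for all unit $v$. The left side is the support function of the convex set $B_{S'}^\top[-1,1]^N$. This set thus contains the ball of radius $c_1\sqrt N$.

The $w^\mu$ are independent and uniformly subgaussian. After reducing $\gamma$ depending on $h$, the vector $(h+w^\mu)_{\mu\in S'}$ lies in that ball with probability at least $1-e^{-cN}$. Some $m\in[-1,1]^N$ then has $\mathcal A^\mu(m)=0$ on $S'$.

Split the other events into blocks $Q_l=(2^ln,2^{l+1}n]$, $l\ge0$. Uniformly in $m$, they contribute to $\mathcal H(m)$ at most
\[
3\sum_l\rho^{2^ln}\big(h^2|Q_l|+|w_{Q_l}|^2+N\|B_{Q_l}\|^2\big).
\]
The mean of this sum is at most $C_h\sum_l(2^lN)^{1-1/\beta}\le C_hN^{1-1/\beta}$. On the exceptional events we use $H_h\le\mathcal H(0)\le C_hN$. This proves \eqref{eq:Hup}.

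\medskip\noindent\emph{Proof of (c).}
Optimality gives $\avg{\mathcal A_h,B^\top(m-m_*)}_\rho\ge0$ for all $m$ in the cube. Expanding the square then yields $H_{h+1}\ge H_h+2\avg{\mathcal A_h,1}_\rho$. So $2h\Delta\le H_{h+1}$, and \eqref{eq:Hup} gives the upper bound.

For the lower bound, let $\mathcal R(v)$ be $v$ minus its $\rho$-projection onto the convex set $-B^\top[-1,1]^N$. Thus $\mathcal A_h=\mathcal R(w+h1)$. Multiplying the strategies on each event by $g^\mu$ shows that
\[
\E\avg{\mathcal A_h,1}_\rho=\E\avg{\mathcal R(w+hg),g}_\rho.
\]
Decompose each vector as $v=v_\parallel+v_\perp$, with $v_\parallel$ in the range of $B^\top$ and $v_\perp$ $\rho$-orthogonal to it. Then $\mathcal R(v)=v_\perp+\mathcal R(v_\parallel)$. The map $\mathcal R$ is monotone, because a projection onto a convex set does not increase distances. Hence
\[
\avg{\mathcal R(w+hg)-\mathcal R(w),g}_\rho\ge h|g_\perp|_\rho^2.
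\]

Average over $g$. The term containing $\mathcal R(w)$ vanishes. The right side becomes $h\sum_\mu\rho^\mu\pi_\mu$, where the $\pi_\mu\in[0,1]$ are the diagonal entries of the projection $v\mapsto v_\perp$. Since $\sum_\mu(1-\pi_\mu)\le N$ and the frequencies decrease, this is at least $h\sum_{\mu>N}\rho^\mu$. Therefore $\E\Delta\ge\sum_{\mu>N}\rho^\mu\ge cN^{1-1/\beta}$. \qed

\end{document}
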